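# A SHORT PROOF OF THE NORMAL APPROXIMATION BOUND FOR $U$-STATISTICS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nondegenerate Hilbert space valued $U$-statistics of degree two, built from independent identically distributed observations, Borovskikh, Puri, and Sazonov obtained a normal approximation bound of order $n^{-1/2}$ on balls. It involves the third moment of the kernel and nine eigenvalues of the limiting covariance operator. We give a short proof of a stronger bound, which requires seven positive eigenvalues, a third moment of the linear part of the kernel, and a second moment of its degenerate part. The degenerate part is removed by conditioning, without characteristic functions. The estimate needed for the linear part is proved as well.

**Key words.** $U$-statistic, Hilbert space, Berry–Esseen bound, balls, symmetrization, Lindeberg's method

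## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent identically distributed observations in a measurable space, and that $\Phi$ is a symmetric measurable kernel with values in a real separable Hilbert space $H$. Assume that $\mathbf E\Phi(X_1,X_2)=0$ and $\mathbf E\|\Phi(X_1,X_2)\|^2<\infty$. For $n\ge2$ put

$$U_n=\binom n2^{-1}\sum_{1\le i<j\le n}\Phi(X_i,X_j).$$

With $g_1(x)=\mathbf E\Phi(x,X_2)$ and $g_2(x,y)=\Phi(x,y)-g_1(x)-g_1(y)$, Hoeffding's decomposition reads $2^{-1}n^{1/2}U_n=S_n+D_n$, where

$$S_n=n^{-1/2}\sum_{j=1}^n g_1(X_j),\qquad D_n=n^{-1/2}(n-1)^{-1}\sum_{1\le i<j\le n}g_2(X_i,X_j).$$

Since $\mathbf E(g_2(X_1,X_2)\mid X_1)=0$, the terms of $D_n$ are orthogonal in mean square. We shall use the moments

$$\sigma^2=\mathbf E\|g_1(X_1)\|^2,\quad \gamma=\mathbf E\|g_1(X_1)\|^3,\quad \tau^2=\mathbf E\|g_2(X_1,X_2)\|^2,\quad \beta=\mathbf E\|\Phi(X_1,X_2)\|^3,$$

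and we suppose that $\sigma>0$. The covariance operator of $g_1(X_1)$ is denoted by $V$. Its eigenvalues, completed by zeros if necessary, are $\sigma_1^2\ge\sigma_2^2\ge\cdots$, and $c_s(V)=(\sigma_1\cdots\sigma_s)^{-1}$. The quantity to be estimated is

$$\Delta_n(a)=\sup_r\Big|\mathbf P\{\|2^{-1}n^{1/2}\sigma^{-1}U_n-a\|<r\}-\mathbf P\{\|Y-a\|<r\}\Big|,\qquad a\in H,$$

where $Y$ is centered Gaussian with covariance operator $\sigma^{-2}V$.

For sums ($g_2=0$), the order $n^{-1/2}$ under a third moment was established by Yurinskii [12], after the work of Götze [5]. Zalesskii, Sazonov, and Ul'yanov [13], [14] made the dependence on $V$ explicit and brought it down to six eigenvalues. For $U$-statistics, Korolyuk and Borovskikh [6] treated centered balls when sufficiently many eigenvalues are positive, and Puri and Sazonov [11] obtained the order $n^{-1/3}$ for arbitrary centers. Borovskikh, Puri, and Sazonov [2] then proved inequality (2) below, which is our subject. More recently, Chakraborty and Das [3] obtained the slower order $n^{-1/8}$ for centered balls with two positive eigenvalues and a fourth moment.

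In [2] a part of $D_n$ is kept inside the characteristic function, and most of the proof consists of estimating the terms of the resulting expansion. The estimates for sums are taken from [13]. In the present proof the only quantitative information used about $D_n$ is its second moment. We divide the sample into four blocks and bound the effect of $D_n$ by a maximum of quantities, each of which is independent of an entire block. Conditioning on the other three blocks leaves a problem about sums (Lemma 2), which we then solve directly (Lemmas 3 and 4). The only results quoted in the proof are the inequalities of Rosenthal and Esseen.

The ingredients have the following sources. Reduction to an interval of random length is the starting point of the concentration approach; see Chen and Shao [4]. The closest precedent for Lemma 2 is due to Liu, Liu, Shao, Shi, and Xu [8, §3.1]. For real-valued degenerate $U$-statistics, they split a Hoeffding remainder into pieces that each omit a block, take a union bound, and condition. Here that device is applied to the perturbation of a squared norm. Lemma 3 is a variant of the estimates in [13] and [2, Lemma 3], and rests on the same ideas: Götze's symmetrization [5], truncation, and Gaussian comparison. Lemma 4 combines Lindeberg's method [7] with a splitting of the sum that is customary in this field (cf. [1]).

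## 2. The theorem

**THEOREM.** *If $\gamma<\infty$, $\tau<\infty$, and $\sigma_7>0$, then for every $n\ge2$ and $a\in H$*

$$\Delta_n(a)\le c\Big[(1+\|a\|^3)\,\sigma^5c_7(V)\,\sigma_7^{-1}\gamma+(1+\|a\|)\,\sigma\,c_2(V)\,\tau\Big]n^{-1/2}. \tag{1}$$

*In particular, if $\beta<\infty$ and $\sigma_9>0$, then*

$$\Delta_n(a)\le c\,(1+\|a\|^3)\,\sigma^4\Big(\prod_{j=1}^9\sigma_j^{-1}\Big)\sigma_9^{-1}\beta^2n^{-1/2}. \tag{2}$$

*In both inequalities $c$ is an absolute constant.*

Inequality (2) is the theorem of [2]. When $\beta=\infty$ or $\sigma_9=0$, its right side is infinite.

Neither inequality changes when $\Phi$ is multiplied by a positive number, so from now on $\sigma=1$. Then $\sigma_j\le1$, whence

$$1\le c_2(V)\le c_7(V)\le c_7(V)\sigma_7^{-1}\le c_9(V)\sigma_9^{-1}.$$

Jensen's inequality gives $1\le\gamma\le\beta$, and $\tau^2=\mathbf E\|\Phi(X_1,X_2)\|^2-2\le\beta^{2/3}$. Thus (2) follows from (1).

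## 3. Proof of the theorem

We write $c$ for positive absolute constants, not necessarily the same at each occurrence.

Rosenthal's inequality in Hilbert space (see [10]) states that, for independent centered $H$-valued $\eta_j$ and $p\ge2$,

$$\mathbf E\Big\|\sum_j\eta_j\Big\|^p\le c(p)\Big[\Big(\sum_j\mathbf E\|\eta_j\|^2\Big)^{p/2}+\sum_j\mathbf E\|\eta_j\|^p\Big], \tag{3}$$

where $c(p)$ depends only on $p$. If $G$ is centered Gaussian in $H$ and $N$ is standard normal, then Minkowski's inequality, applied to the squared coordinates of $G$, gives

$$\mathbf E\|G\|^p\le \mathbf E|N|^p\,(\mathbf E\|G\|^2)^{p/2}. \tag{4}$$

In particular, $\mathbf E\|Y\|^3\le2\le2\gamma$. Hence, if $W$ is a sum of at most $n$ independent terms, each distributed as $n^{-1/2}g_1(X_1)$ or as $n^{-1/2}Y$, then (3) yields

$$\mathbf E\|W\|^3\le c\qquad\text{whenever }\gamma\le n^{1/2}. \tag{5}$$

**LEMMA 1.** *For every $b\in H$ and every interval $J$ of length $|J|$,*

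$$\mathbf P\{\|Y-b\|^2\in J\}\le \tfrac12c_2(V)\,|J|.$$

*Proof.* The coordinates of $Y$ along the first two eigenvectors of $V$ are independent of the rest of $Y$, and their joint density is at most $(2\pi\sigma_1\sigma_2)^{-1}$. When the rest is fixed, the event confines this pair to an annulus (possibly a disc or the empty set) of area at most $\pi|J|$. ∎

The next lemma reduces the theorem to an estimate of

$$\delta_m(b)=\sup_x\big|\mathbf P\{\|S_m-b\|^2<x\}-\mathbf P\{\|Y-b\|^2<x\}\big|.$$

**LEMMA 2.** *Let $K\ge\gamma$ be such that $\delta_m(b)\le K(1+\|b\|^3)m^{-1/2}$ for all $m\ge1$ and $b\in H$. Then, for all $n\ge2$ and $a\in H$,*

$$\Delta_n(a)\le c\big[(1+\|a\|^3)K+(1+\|a\|)\,c_2(V)\,\tau\big]n^{-1/2}. \tag{6}$$

*Proof.* Since $\Delta_n(a)\le1$, we may suppose that $n^{1/2}\ge\max(2,\gamma,\tau)$. Partition $\{1,\dots,n\}$ into blocks $I_1,\dots,I_4$ with at least $n/8$ elements each, and write

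$$S_n=\sum_{i=1}^4S^i,\qquad D_n=\sum_{1\le j\le k\le4}D^{jk}.$$

Here $S^i$ collects the terms with index in $I_i$, and $D^{jk}$ those with one index in $I_j$ and the other in $I_k$. By orthogonality,

$$\mathbf E\|S^i\|^2\le1,\qquad \mathbf E\|D^{jk}\|^2\le\mathbf E\|D_n\|^2=\frac{\tau^2}{2(n-1)}\le\frac{\tau^2}n.$$

Consider the forty random variables

$$R_{ijk}=20\big(\|a\|+4\|S^i\|\big)\|D^{jk}\|+100\|D^{jk}\|^2.$$

By the Cauchy–Schwarz inequality and $\tau\le n^{1/2}$,

$$\mathbf ER_{ijk}\le c\,(1+\|a\|)\,\tau n^{-1/2}. \tag{7}$$

Choosing the largest of the four norms $\|S^i\|$ and the largest of the ten norms $\|D^{jk}\|$, we see that

$$\big|\,\|S_n+D_n-a\|^2-\|S_n-a\|^2\big|\le2\|S_n-a\|\,\|D_n\|+\|D_n\|^2\le\max_{i,j,k}R_{ijk}.$$

If exactly one of the two squared norms on the left is less than $x$, then $x$ lies between them. Therefore

$$\Delta_n(a)\le\delta_n(a)+\sum_{i,j,k}\sup_x\mathbf P\Big\{\big|\,\|S_n-a\|^2-x\big|\le R_{ijk}\Big\}. \tag{8}$$

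Fix $i,j,k$, choose a block $I_l$ with $l\notin\{i,j,k\}$, and let $m$ be its size. Then $S_n-a=(m/n)^{1/2}(S'-b)$, where

$$S'=(n/m)^{1/2}S^l,\qquad b=(n/m)^{1/2}\big(a-(S_n-S^l)\big).$$

Condition on the observations outside $I_l$. This fixes both $b$ and $R_{ijk}$, while $S'$ retains the distribution of $S_m$. The event in (8) now says that $\|S'-b\|^2$ belongs to a fixed interval of length at most $16R_{ijk}$. By Lemma 1 and the hypothesis, its conditional probability is at most

$$8c_2(V)R_{ijk}+2K(1+\|b\|^3)m^{-1/2}.$$

By (5), $\mathbf E\|b\|^3\le c(1+\|a\|^3)$. Taking expectations and using (7) and (8), we obtain (6). ∎

The rest of the proof concerns sums of independent vectors only. Put

$$L=16\gamma\sigma_7^{-2},\qquad T=n^{1/2}/L,\qquad \kappa(t)=c_7(V)(1+|t|)^{-49/16}.$$

All that will matter about the exponent $49/16$ is that it exceeds $3$.

**LEMMA 3.** *Let $T\ge1$, and let $\zeta$ be either $g_1(X_1)$ or $Y$. Suppose that $W$ is a finite sum of independent $H$-valued terms, at least $n/10$ of which are distributed as $n^{-1/2}\zeta$. Then, for all $b\in H$ and $|t|\le T$,*

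$$\big|\mathbf E\exp\{it\|W+b\|^2\}\big|\le c\,\kappa(t).$$

*Proof.* The left side is even in $t$ and at most $1$, so we may take $t\ge60^8$. Let $k=\lceil nt^{-1/8}\rceil$ and $s=2t/n$. Since $t^{1/8}\le T^2=n/L^2$,

$$L^2\le nt^{-1/8}\le k\le2nt^{-1/8}\le n/30. \tag{9}$$

Extra terms of $W$ can be fixed by conditioning and absorbed in $b$. It is therefore enough to treat $W=n^{-1/2}(A+B)$, where $A$ and $B$ are independent sums of $k$ and $2k$ independent copies of $\zeta$.

Write $f_Q(u)=\mathbf Ee^{i(u,Q)}$ for the characteristic functional of a random vector $Q$. For any random vectors $Q$ and $Q'$, Fubini's theorem applied to independent copies gives

$$\mathbf Ef_Q(sQ')=\mathbf Ef_{Q'}(sQ). \tag{10}$$

Let $\tilde A=A-A'$, where $A'$ is a copy of $A$ independent of $(A,B)$. Using the Cauchy–Schwarz inequality and then integrating with respect to $B$, we get

$$\begin{aligned}
\big|\mathbf Ee^{it\|W+b\|^2}\big|^2&\le\mathbf E\big|\mathbf E\big(e^{it\|W+b\|^2}\mid B\big)\big|^2\\
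&=\mathbf E\exp\big\{it\|n^{-1/2}A+b\|^2-it\|n^{-1/2}A'+b\|^2+is(\tilde A,B)\big\}\\
&\le\mathbf E|f_\zeta(s\tilde A)|^{2k}=\mathbf Ef_{\tilde A}(s\tilde A).
\end{aligned} \tag{11}$$

We shall replace both occurrences of $\tilde A$ in the last expression by a Gaussian vector.

Let $\tilde\zeta$ be the difference of two independent copies of $\zeta$. Let $\xi=\tilde\zeta\,I(\|\tilde\zeta\|\le L)$, and denote the covariance operator of this symmetric vector by $C$. For every unit vector $u$,

$$((2V-C)u,u)\le\mathbf E\|\tilde\zeta\|^2I(\|\tilde\zeta\|>L)\le 8\,\mathbf E\|\zeta\|^3/L\le\sigma_7^2.$$

By the minimax principle, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $C$ satisfy

$$\lambda_j\ge2\sigma_j^2-\sigma_7^2\ge\sigma_j^2,\qquad j=1,\dots,7. \tag{12}$$

Let $Z$ be a sum of $k$ independent copies of $\xi$, and let $G$ be centered Gaussian with covariance operator $kC/2$. For all $u\in H$,

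$$0\le|f_\zeta(u)|^2=\mathbf E\cos(u,\tilde\zeta)\le\mathbf E\cos(u,\xi)=f_\xi(u).$$

If $L\|u\|\le1$, then also $f_\xi(u)\le\exp\{-(Cu,u)/4\}$, because $\cos x\le1-x^2/4$ for $|x|\le1$. Take $k$th powers, and use $f_Z\le1$ when $L\|u\|>1$. With $p=98$, this gives

$$f_{\tilde A}(u)\le f_Z(u)\le f_G(u)+(L\|u\|)^p,\qquad u\in H. \tag{13}$$

Now apply each inequality of (13) twice, exchanging the two vectors by (10) in between:

$$\begin{aligned}
\mathbf Ef_{\tilde A}(s\tilde A)&\le\mathbf Ef_Z(s\tilde A)=\mathbf Ef_{\tilde A}(sZ)\le\mathbf Ef_Z(sZ)\\
&\le\mathbf Ef_G(sZ)+(sL)^p\mathbf E\|Z\|^p=\mathbf Ef_Z(sG)+(sL)^p\mathbf E\|Z\|^p\\
&\le\mathbf Ef_G(sG)+(sL)^p\big(\mathbf E\|Z\|^p+\mathbf E\|G\|^p\big).
\end{aligned} \tag{14}$$

The Gaussian term is computed in an eigenbasis of $C$. By (12) and $sk/2\ge t^{7/8}$,

$$\mathbf Ef_G(sG)=\prod_{j\ge1}\big(1+(sk\lambda_j/2)^2\big)^{-1/2}\le c_7(V)^2\,t^{-49/8}.$$

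Next, $\mathbf E\|\xi\|^2\le2$ and $\|\xi\|\le L\le k^{1/2}$, so (3) and (4) give $\mathbf E\|Z\|^p+\mathbf E\|G\|^p\le ck^{p/2}$. From $t\le T$ and (9),

$$sLk^{1/2}\le2(k/n)^{1/2}\le3t^{-1/16}.$$

Thus the last term in (14) is at most $ct^{-p/16}=ct^{-49/8}$. Substituting in (11) and taking square roots proves the lemma. ∎

**LEMMA 4.** *For all $n\ge1$ and $a\in H$,*

$$\delta_n(a)\le c\,(1+\|a\|^3)\,c_7(V)\,\sigma_7^{-1}\gamma\,n^{-1/2}.$$

*Proof.* Since $c_2(V)\sigma_7^{-1}\le c_7(V)$, we have

$$T^{-1}\le c_2(V)\,T^{-1}\le16\,c_7(V)\,\sigma_7^{-1}\gamma\,n^{-1/2}. \tag{15}$$

We may therefore suppose that $T\ge1$, so that $n\ge256$ and (5) applies. Fix $|t|\le T$. We shall replace the terms of $S_n$, one at a time, by independent copies of $n^{-1/2}Y$.

Let $W$ be the sum of the $n-1$ terms left unchanged at a given step. At least half of them have the same one of the two possible distributions. Group the terms into four independent sums, $W=W_1+\dots+W_4$, each containing at least $\lfloor(n-1)/8\rfloor\ge n/10$ terms with that distribution. Then, for $b,u\in H$ and $q=0,1,2,3$,

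$$\big|\mathbf E\,(W+b,u)^qe^{it\|W+b\|^2}\big|\le c\,\kappa(t)(1+\|b\|)^q\|u\|^q. \tag{16}$$

Indeed, expand $(W+b,u)^q$ into products of $q$ factors of the form $(b,u)$ or $(W_j,u)$. Each product omits some $W_l$. Integrate first with respect to that $W_l$, using Lemma 3, and then bound the mean absolute value of the product by Hölder's inequality and (5).

For $u\in H$ and $0\le v\le1$, let $y=W-a+vu$ and $F(v)=\mathbf Ee^{it\|y\|^2}$. By (5) we may differentiate three times under the expectation. The derivatives $F'$, $F''$, $F'''$ are obtained by inserting, respectively, the factors

$$2it(y,u),\qquad 2it\|u\|^2-4t^2(y,u)^2,\qquad -12t^2(y,u)\|u\|^2-8it^3(y,u)^3.$$

Hence (16), with $b=vu-a$, gives

$$|F^{(q)}(v)|\le M(t)\,(1+v\|u\|)^q\|u\|^q,\qquad q=1,2,3,$$

where $M(t)=c\,(1+\|a\|^3)(|t|+|t|^3)\kappa(t)$. It follows that

$$\big|F(1)-F(0)-F'(0)-\tfrac12F''(0)\big|\le5M(t)\|u\|^3. \tag{17}$$

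For $\|u\|\le1$ this is a consequence of Taylor's formula. For $\|u\|>1$ the left side is at most $2\sup_v|F'(v)|+\frac12|F''(0)|\le5M(t)\|u\|^2$.

As a function of $u$, the expression $F(0)+F'(0)+\frac12F''(0)$ is a continuous polynomial of degree at most two. Its integrals with respect to the distributions of $n^{-1/2}g_1(X_1)$ and $n^{-1/2}Y$ coincide, because these have the same mean and covariance operator. By (17), one replacement therefore changes the characteristic function by at most $15M(t)\gamma n^{-3/2}$. After $n$ replacements,

$$\big|\mathbf Ee^{it\|S_n-a\|^2}-\mathbf Ee^{it\|Y-a\|^2}\big|\le15M(t)\,\gamma n^{-1/2},\qquad |t|\le T. \tag{18}$$

We now use Esseen's inequality [9, Chap. V]: if two distribution functions have characteristic functions $\varphi$ and $\psi$, and one of them is Lipschitz with constant $\ell$, then their uniform distance is at most

$$c\int_{-T}^T|\varphi(t)-\psi(t)|\,|t|^{-1}dt+c\,\ell\,T^{-1}.$$

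By Lemma 1 and (18),

$$\delta_n(a)\le c\,(1+\|a\|^3)\,c_7(V)\,\gamma n^{-1/2}\int_{-\infty}^{\infty}\frac{1+t^2}{(1+|t|)^{49/16}}\,dt+c\,c_2(V)\,T^{-1}.$$

The integral is finite, and (15) bounds the last term. ∎

Lemma 4 allows us to take $K=c\,c_7(V)\sigma_7^{-1}\gamma$, with $c\ge1$, in Lemma 2. This gives (1), hence (2), and completes the proof of the theorem. ∎

*Remark.* Lemmas 1 and 2 need only $\sigma_2>0$, so a sharper estimate for sums carries over at once. The theorem of [14], which was not used above, states that $\delta_m(b)\le c(1+\|b\|^3)c_6(V)\gamma m^{-1/2}$ when $\sigma=1$. Quoting it in place of Lemma 4 and undoing the normalization, we obtain, for $\gamma<\infty$, $\tau<\infty$, and $\sigma_6>0$,

$$\Delta_n(a)\le c\Big[(1+\|a\|^3)\,\sigma^3c_6(V)\,\gamma+(1+\|a\|)\,\sigma\,c_2(V)\,\tau\Big]n^{-1/2}.$$
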